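# A Short Convergence Proof for Parallel Multicut Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the parallel message passing scheme in the RAMA multicut solver of Abbas and Swoboda converges to edge-triangle agreement. The proof has three steps: (1) splitting each triangle cost into non-negative parts, (2) reading off two inequalities between consecutive iterations and (3) applying the pigeonhole principle to a chain of nested level sets.

The argument needs no compactness, continuity or case analysis. It bounds the violation of agreement by a constant times the gain of the lower bound over a fixed number of iterations. Hence the violations not only tend to zero but have a finite sum.

## 1. Introduction

The multicut problem [3], or correlation clustering [2], asks for a partition of a weighted graph that minimizes the cost of the edges between clusters. It is NP-hard, and lower bounds for large instances are often computed by passing messages between edge and triangle subproblems [10]. Abbas and Swoboda [1] designed a parallel scheme of this kind for their GPU solver RAMA.

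Their main theorem [1, Theorem 11] says that the scheme converges to edge-triangle agreement, a necessary condition for dual optimality. Its proof uses ten lemmas. These follow the locally optimal solutions through each update, establish three continuity properties and bound the iterates, after which a subsequence argument concludes.

Our contribution is a direct proof from two short lemmas. We follow the costs themselves instead of their minimizers, which leads to the following steps.

***Triangles:* Splitting.** A triangle splits its cost into a remainder and three messages, all non-negative. Each message is at least a third of the corresponding marginal.

***Edges:* Averaging.** An edge returns the average of the messages it received, and an average of non-negative numbers is at least a fixed fraction of each. So a local solution that is cheap now was cheap one iteration earlier, and at that time had a cheap compatible solution in every adjacent triangle.

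***Agreement:* Counting.** With geometrically decreasing thresholds, the sets of cheap solutions are nested and non-empty. Two consecutive families of such sets must coincide, and this family is arc-consistent.

We obtain the theorem for all graphs, costs and initial multipliers, together with a quantitative bound that is, to our knowledge, new for this scheme. The complete proof is in Section 6.1 and uses no outside results.

## 2. Related Work

**Compactness arguments:** Convergence to local consistency has been studied for TRW-S [6], min-sum diffusion [9], SRMP [7] and MPLP++ [11]; see [8, Section 8.4] for a general treatment. The common plan is to show that a run with constant lower bound becomes locally consistent, and to apply this at an accumulation point. The proof in [1], which is the closest work and the only earlier proof of this theorem that we know, adapts [6, 7, 11]. From this line of work we take the tolerance measure and the idea that shrinking finite sets of local solutions must stabilize. The difference is that our sets shrink along the actual run, even while the lower bound increases.

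**General coordinate descent:** Werner, Průša and Dlask [14] analyze updates that pick a point in the relative interior of the set of block optimizers, again using compactness. Dlask [5] studies the connection to constraint propagation. Voráček and Werner [12] use a sorted, exponentially weighted energy to prove convergence to a fixed point, with an $\mathcal O(1/\varepsilon)$ iteration bound, for updates that equalize two marginals. These theorems do not apply as stated to the updates of [1]. Some of those transfer an entire min-marginal and can land on an endpoint of the interval of optimizers.

**Cost shifting:** Moving non-negative costs between subproblems is standard in soft arc consistency [4]; see also [13]. Our lower bound on the messages is a triangle analogue of the observation in [11] that MPLP++ messages dominate MPLP messages.

## 3. Method

Below we recall the relaxation and the algorithm of [1] and state the result.

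### 3.1. Lagrange Relaxation

Let $G=(V,E)$ be a finite graph with costs $c\in\mathbb R^E$. Let $T$ be a non-empty set of triangles of $G$, each given by its three edges in a fixed order. Write $d_e$ for the number of triangles in $T$ containing $e$, and set $D=\max_e d_e$. An edge with $d_e=0$ is never updated and appears in no consistency constraint, so we discard such edges.

The solutions of an edge subproblem are $0$ and $1$. Those of a triangle subproblem are

$$\mathcal M=\{(0,0,0),(1,1,0),(1,0,1),(0,1,1),(1,1,1)\}.$$

Multipliers $\lambda=(\lambda_{t,e})_{t\in T,\,e\in t}$ define the reparametrized costs

$$c^\lambda_e=c_e+\sum_{t\ni e}\lambda_{t,e},\qquad c^\lambda_t=-(\lambda_{t,e})_{e\in t}$$

and the lower bound

$$\mathrm{LB}(\lambda)=\sum_{e\in E}\min_{x\in\{0,1\}}c^\lambda_e x+\sum_{t\in T}\min_{y\in\mathcal M}\langle c^\lambda_t,y\rangle .$$

### 3.2. Message Passing

**Definition 1 (Marginals).** For a function $g$ on the solutions of a triangle $t$ and an edge $e\in t$, let

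$$[g]_e(x)=\min\{g(y):y\in\mathcal M,\ y_e=x\},\qquad x\in\{0,1\}.$$

The *min-marginal* is $m_{t\to e}(\lambda)=[g]_e(1)-[g]_e(0)$ for $g(y)=\langle c^\lambda_t,y\rangle$. Adding a constant to $g$ does not change it.

> **Algorithm 1: One iteration of message passing** [1, Algorithm 2]
>
> *Edge phase.* For all $e\in E$ in parallel, set $a=c^\lambda_e$ and subtract $a/d_e$ from $\lambda_{t,e}$ for every $t\ni e$.
>
> *Triangle phase.* For all $t=(e_1,e_2,e_3)\in T$ in parallel, go through
> $$(e,\alpha)=(e_1,\tfrac13),\ (e_2,\tfrac12),\ (e_3,1),\ (e_1,\tfrac12),\ (e_2,1),\ (e_1,1)$$
> in this order, and add $\alpha\, m_{t\to e}(\lambda)$ to $\lambda_{t,e}$, using the current $\lambda$.

Start from arbitrary multipliers $\lambda^0$, and denote the states in iteration $n\ge1$ by

$$\lambda^{n-1}\ \xrightarrow{\ \text{edge phase}\ }\ \nu^n\ \xrightarrow{\ \text{triangle phase}\ }\ \lambda^n .$$

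Put $L_n=\mathrm{LB}(\nu^n)$. All edge costs vanish at $\nu^n$, and $\mathbf 0=(0,0,0)$ lies in $\mathcal M$. Hence $L_n\le0$.

### 3.3. Convergence

**Definition 2 (Arc-Consistency).** A family $\xi$ of non-empty sets $\xi_e\subseteq\{0,1\}$ for $e\in E$ and $\xi_t\subseteq\mathcal M$ for $t\in T$ is *arc-consistent* if $\Pi_e(\xi_t)=\xi_e$ whenever $e\in t$. Here $\Pi_e(\xi_t)=\{y_e:y\in\xi_t\}$.

**Definition 3 (Tolerance and Agreement).** The *excess* of a solution of an edge or triangle subproblem is its reparametrized cost minus the minimum of that subproblem. The *tolerance* $\epsilon(\lambda)$ is the least $\epsilon$ for which some arc-consistent family contains only solutions of excess at most $\epsilon$. Multipliers with $\epsilon(\lambda)=0$ are in *edge-triangle agreement*.

As in the appendix of [1], convergence to edge-triangle agreement means $\epsilon(\lambda^n)\to0$.

**Theorem 4.** *Let $K=3D$ and $N=4|T|+1$. For any $\lambda^0$, the sequence $(L_n)$ is non-decreasing and*

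$$\epsilon(\lambda^n)\le DK^N\,(L_{n+N}-L_n)\qquad\text{for all }n\ge1. \tag{1}$$

*Consequently $\sum_{n\ge1}\epsilon(\lambda^n)\le NDK^N|L_1|$. In particular, the iterates converge to edge-triangle agreement.*

The formulation in terms of accumulation points follows as well.

**Corollary 5.** *The sequence $(\lambda^n)$ is bounded, and all its accumulation points are in edge-triangle agreement. Hence its distance to the set of multipliers in agreement tends to zero.*

## 4. Discussion

Table 1 shows what replaces each part of the earlier proof.

| Task | Proof in [1] | Proof of Theorem 4 |
|---|---|---|
| Effect of the updates | Two five-part lemmas on minimizers | One decomposition (Lemma 7) |
| Monotonicity and consistency | Four lemmas | Lemma 8 and counting |
| Continuity | Three lemmas | Not needed |
| Bounded iterates | One lemma on divergent subsequences | Not needed |
| Passing to the limit | Bolzano–Weierstrass | A telescoping sum |

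*Table 1. Ingredients of the two proofs.*

**Rate.** By Theorem 4, at most $NDK^N|L_1|/\varepsilon$ iterations end with tolerance above $\varepsilon$. The constant is exponential in $|T|$, so the bound does not explain the practical speed of the solver.

**Scope.** Like the theorem of [1], ours concerns the tolerance. It does not assert that the multipliers converge to a single point or that the limiting bound is optimal.

## 5. Conclusion

We have derived the convergence of RAMA's message passing from two inequalities between non-negative costs and a counting argument, and obtained summable tolerances along the way. We leave open whether the constant in (1) can be made polynomial, and whether the multipliers themselves converge, as they do for the methods in [12].

## 6. Appendix

### 6.1. Proof of Theorem 4

We write $g\simeq h$ if two functions differ by an additive constant.

**Definition 6 (Representation).** A *representation* of $\nu^n$ is a family of non-negative functions $f_t:\mathcal M\to\mathbb R$, $t\in T$, with $f_t(y)\simeq\langle c_t^{\nu^n},y\rangle$.

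The additive constant in $f_t$ is $f_t(\mathbf 0)$. Since the edge costs vanish at $\nu^n$, every representation satisfies

$$L_n=\sum_t\min f_t-\sum_t f_t(\mathbf 0). \tag{2}$$

**Lemma 7 (Splitting).** *Let $f$ represent $\nu^n$. There are non-negative functions $r_t$ on $\mathcal M$ and $\mu_{t,e}$ on $\{0,1\}$ such that*

$$f_t(y)=r_t(y)+\sum_{e\in t}\mu_{t,e}(y_e),\qquad \mu_{t,e}\ge\tfrac13[f_t]_e, \tag{3}$$

*and such that the costs after the triangle phase are*

$$\langle c^{\lambda^n}_t,y\rangle\simeq r_t(y),\qquad c_e^{\lambda^n}x\simeq\sum_{t\ni e}\mu_{t,e}(x). \tag{4}$$

*Proof.* Start with $r_t=f_t$ and $\mu_{t,e}=0$, so that (4) holds with $\nu^n$ in place of $\lambda^n$. Whenever triangle $t$ performs an update $(e,\alpha)$, put $h=\alpha[r_t]_e$, subtract $h(y_e)$ from $r_t(y)$ and add $h$ to $\mu_{t,e}$. This preserves the identity in (3). It also preserves (4) for the current multipliers, because $h(x)\simeq\alpha\,m_{t\to e}(\lambda)\,x$ is the cost that the update moves from $t$ to $e$.

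Since $0\le h(y_e)\le\alpha\, r_t(y)$, the update keeps at least a fraction $1-\alpha$ of $r_t$ and does not decrease $\mu_{t,e}$. So all functions stay non-negative, and just before the first three updates $r_t$ is at least $f_t$, $\frac23f_t$ and $\frac13f_t$, respectively. These updates treat the three edges of $t$ with weights $\frac13$, $\frac12$ and $1$. Each of them therefore has $h\ge\frac13[f_t]_e$. ∎

**Lemma 8 (Averaging).** *Let $f$ represent $\nu^n$. There is a representation $f'$ of $\nu^{n+1}$ such that*

*(a) $\sum_t f'_t(\mathbf 0)=\sum_t f_t(\mathbf 0)$,*

*(b) $f_t(y)\le Kf'_t(y)$ for all $t\in T$ and $y\in\mathcal M$,*

*(c) $[f_u]_e(y_e)\le Kf'_t(y)$ for all $t,u\in T$, all $e\in t\cap u$ and all solutions $y$ of $t$.*

*Proof.* The edge phase gives each triangle containing $e$ the share $1/d_e$ of the cost of $e$. By (4), the non-negative functions

$$f'_t(y)=r_t(y)+\sum_{e\in t}\frac1{d_e}\sum_{u\ni e}\mu_{u,e}(y_e)$$

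therefore represent $\nu^{n+1}$. Now compare with (3). Summing over $t$ at $y=\mathbf 0$ gives (a), since each edge $e$ occurs $d_e$ times. Keeping only $r_t$ and the terms with $u=t$ gives $f'_t\ge f_t/D$, hence (b). Keeping a single term gives $f'_t(y)\ge\mu_{u,e}(y_e)/D\ge[f_u]_e(y_e)/(3D)$, which is (c). ∎

*Proof of Theorem 4.* Fix $n$, and let $f^0$ be the representation of $\nu^n$ with $\min f^0_t=0$ for all $t$. Repeated use of Lemma 8 yields representations $f^j$ of $\nu^{n+j}$. By (2) and (a),

$$L_{n+j}-L_n=\sum_t\min f^j_t\ \ge0. \tag{5}$$

In particular, $(L_n)$ is non-decreasing. Put $\gamma=L_{n+N}-L_n$ and consider the level sets

$$\xi^j_t=\{y\in\mathcal M: f^j_t(y)\le K^{N-j}\gamma\},\qquad j=0,\dots,N.$$

By (5), each $\xi^N_t$ is non-empty. By (b) and (c), for $j<N$,

$$\xi^{j+1}_t\subseteq\xi^j_t
\qquad\text{and}\qquad
\Pi_e(\xi^{j+1}_t)\subseteq\Pi_e(\xi^j_u)\quad\text{for }e\in t\cap u. \tag{6}$$

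The total size $\sum_t|\xi^j_t|$ is thus non-increasing in $j$ and lies between $|T|$ and $5|T|$. It cannot drop in all $N=4|T|+1$ steps, so there is a $j<N$ with $\xi^{j+1}_t=\xi^j_t=:\xi_t$ for all $t$. By the second inclusion in (6), applied to $(t,u)$ and to $(u,t)$, the set $\xi_e:=\Pi_e(\xi_t)$ is the same for all $t\ni e$. Hence $\xi$ is arc-consistent. Moreover $\xi_t\subseteq\xi^0_t$, so $f^0_t\le K^N\gamma$ on $\xi_t$.

Split $f^0$ by Lemma 7. All parts in (3) are non-negative, so $r_t\le K^N\gamma$ on $\xi_t$ and $\mu_{t,e}\le K^N\gamma$ on $\Pi_e(\xi_t)=\xi_e$. By (4) and non-negativity, the excess at $\lambda^n$ of $y\in\xi_t$ is at most $r_t(y)$, and that of $x\in\xi_e$ is at most $\sum_{t\ni e}\mu_{t,e}(x)$. Both are at most $DK^N\gamma$, which proves (1).

Finally, $L_1\le L_k\le0$ for all $k$, so for every $m$

$$\sum_{n=1}^m(L_{n+N}-L_n)=\sum_{k=1}^N(L_{m+k}-L_k)\le N|L_1|.$$

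Together with (1), this gives the bound on $\sum_n\epsilon(\lambda^n)$, and hence $\epsilon(\lambda^n)\to0$. ∎

### 6.2. Proof of Corollary 5

Boundedness follows from conservation of total cost, as in [12, Lemma 3.4]. Fix $n\ge1$ and take $f^0$ and its parts $r_t$ as above. Let $Y\in\{0,1\}^E$ have at most one zero entry, so that its restriction $Y_u$ to any triangle $u$ lies in $\mathcal M$. Since the edge costs vanish at $\nu^n$, we have $\sum_u\langle c_u^{\nu^n},Y_u\rangle=\langle c,Y\rangle$. Therefore

$$0\le r_t(Y_t)\le\sum_u f^0_u(Y_u)=\langle c,Y\rangle-L_n\le\|c\|_1+|L_1|.$$

By (4), $\lambda^n_{t,e}$ is the difference of two such values $r_t(Y_t)$: the one where $Y$ is zero exactly at $e$, and the one where $Y$ has no zero. Thus $|\lambda^n_{t,e}|\le\|c\|_1+|L_1|$.

The tolerance is a minimum over finitely many families of a maximum of finitely many excesses, so it is continuous in $\lambda$. By Theorem 4 it vanishes at every accumulation point. The last claim follows because a bounded sequence approaches the set of its accumulation points. ∎
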